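# A short proof of the capacity lower bound for binary perceptrons with binary inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Roche showed that a binary perceptron with $n$ weights can be trained efficiently on $0.005n$ random binary patterns. Chayti extended this bound to every stability $\kappa\ge0$. We give a one-page proof of the extended bound, with a larger density and a smaller failure probability. Each weight is chosen by a weighted majority vote, and the analysis follows a single potential function taken from discrepancy theory. Separately, we show that the multi-stage algorithm named in Chayti's theorem fails for large $\kappa$ with its original parameters, and we give a short proof for a corrected version.

## 1 Introduction and state of the art

Let $X$ be a $k\times n$ matrix of independent uniform signs, with rows (patterns) $X_1,\dots,X_k$. Given a stability $\kappa\ge0$, the problem is to find $w\in\{\pm1\}^n$ such that

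$$\langle w,X_i\rangle\ge\kappa\sqrt n\qquad\text{for all } i\in\{1,\dots,k\}. \tag{1}$$

Let $P_\kappa(n,k)$ be the probability that (1) has a solution. Throughout, $k=cn$ means $k=\lfloor cn\rfloor$ with $c>0$ fixed, and $\operatorname{sign}(0)=+1$.

### 1.1 The capacity

A density $c$ is a lower bound on the capacity if $P_\kappa(n,cn)\to1$. The main theorem of (Chayti, 2021), numbered 2.5 there, states that for every $\kappa\ge0$,

$$\lim_{n\to\infty}n\,\bigl(1-P_\kappa(n,cn)\bigr)=0\quad\text{for all}\quad c\le c(\kappa):=\frac{0.005}{(1+\kappa\sqrt\pi/20)^2}=\frac{2}{\pi(\kappa+20/\sqrt\pi)^2}. \tag{2}$$

Here $20/\sqrt\pi=11.28\ldots$ The theorem is constructive: the solution is to be found, with probability $1-o(1/n)$, by an efficient algorithm called the enhanced majority rule (EMR). This algorithm is online, meaning that $w_j$ depends only on the first $j$ columns of $X$.

### 1.2 Some history

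The EMR algorithm and the case $\kappa=0$ of (2) come from (Kim & Roche, 1998). See also (Talagrand, 1999). The analysis of Kim and Roche, which Chayti follows, tracks the empirical distribution of the inner products through about $\log\log n$ stages. At each stage it couples exchangeable variables to independent ones and applies normal approximations. A related multi-stage rule was analysed for every $\kappa$, at small density, in (Abbe, Li, & Sly, 2022).

Better constants are now known, by longer arguments. At $\kappa=0$ the capacity is $0.833\ldots$, as predicted in (Krauth & Mézard, 1989). The proof is in (Ding & Sun, 2019) and (Huang, 2024), with a computer verification in (Shmalo, 2026).

For Gaussian patterns, (Li, Schramm, & Zhou, 2024) combine a linear program with iterated partial colouring. They reach density $0.1$ at $\kappa=0$ and $(1-o(1))\,2/(\pi\kappa^2)$ as $\kappa\to\infty$. Also for Gaussian patterns, (Jo & Lee, 2026) determine the exact online threshold. It exceeds $0.327$ at $\kappa=0$ and is at least $2/(\pi(\kappa+\sqrt8)^2)$ for all $\kappa\ge0$. Their proof uses a Brownian control problem, a Gaussian coupling and a final correction block.

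The work closest to our method concerns the two-sided problem of keeping $\|Xw\|_\infty$ small. (Bansal & Spencer, 2020) choose signs online with a barrier potential, whose first-order gain on a random column pays for its second-order loss. (Wengiel, 2026) extends their result using regularized potentials.

The potential we use is not new. It is the $\ell_{1/2}$-regularized minimum, which comes from online learning (Audibert & Bubeck, 2009). It was connected to barrier arguments in (Allen-Zhu, Liao, & Orecchia, 2015) and applied to discrepancy in (Pesenti & Vladu, 2023). Inequality (6) below is a version of its standard second-order estimate.

### 1.3 Main contributions

We prove (2) by an efficient online algorithm, with $5$ in place of $11.28\ldots$ and with failure probability at most $e^{-\sqrt k/3}$. The whole proof is Appendix A.1. It has no stages, couplings or empirical distributions.

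What we add to the potential method is its use in the one-sided problem. Every weighted vote gains at least as much on average as the plain majority vote. A suitable choice of the regularization parameter then preserves the sharp constant $2/\pi$, which (2) requires for large $\kappa$.

Some change of algorithm is necessary, because EMR with the parameters of (Chayti, 2021) fails for large $\kappa$. Appendix B proves this, and then proves (2) by EMR itself with corrected block sizes. Appendix A does not depend on it.

## 2 Basic results

### 2.1 The majority rule and an upper bound

For $x$ uniform in $\{\pm1\}^k$, put $\mu_k=E|x_1+\dots+x_k|/k$. Symmetry among the coordinates, the Cauchy–Schwarz inequality and the central limit theorem give, respectively,

$$E\bigl[x_i\operatorname{sign}(x_1+\dots+x_k)\bigr]=\mu_k,\qquad \mu_k\sqrt k\le1,\qquad \mu_k\sqrt k\to\sqrt{2/\pi}. \tag{3}$$

So the majority rule $w_j=\operatorname{sign}(\sum_iX_{ij})$ gives each row an expected inner product of $n\mu_k$.

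No choice of $w$ gives all the rows much more than this. Indeed, $\min_i\langle w,X_i\rangle\le\frac1k\sum_j|\sum_iX_{ij}|$, and the right side has mean $n\mu_k$ and variance at most $n/k$. In particular, $P_\kappa(n,cn)\to0$ when $c>2/(\pi\kappa^2)$.

### 2.2 The weighted majority rule

Set

$$M=\mu_k\sqrt n,\qquad \eta=M+1.$$

In the following rule every row votes on every column, and the rows that are behind get heavier votes.

**Algorithm 1.** ***Input*** $X$. Start with $S=0\in\mathbb R^k$. For $j=1,\dots,n$:

1. Find the unique $b<\min_iS_i$ for which the numbers $p_i=\eta^2/(S_i-b)^2$ sum to $1$.
2. Set $w_j=\operatorname{sign}(\sum_ip_iX_{ij})$.
3. Add $w_jX_{ij}$ to $S_i$ for every $i$.

***Output*** $w$.

The rule can be run in $O(nk\log n)$ arithmetic operations (Appendix A.2).

#### 2.2.1 Main results

**Theorem 2.1.** *For all $n$ and $k$ with $M\ge5$, the output of Algorithm 1 satisfies*

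$$\Pr\Bigl(\min_i\langle w,X_i\rangle<(M-5)\sqrt n\Bigr)\le e^{-\sqrt k/3}.$$

Proof: see Appendix A.1.

**Corollary 2.2.** *Let $\kappa\ge0$, $0<c<\dfrac{2}{\pi(\kappa+5)^2}$ and $k=cn$. For large $n$, Algorithm 1 solves (1) with probability at least $1-e^{-\sqrt k/3}$. In particular, (2) holds.*

Proof: By (3), $M\to\sqrt{2/(\pi c)}>\kappa+5$, so Theorem 2.1 applies with $M-5\ge\kappa$. Statement (2) follows because $5<20/\sqrt\pi$ and $ne^{-\sqrt k/3}\to0$. ∎

### 2.3 The enhanced majority rule

EMR splits the columns into consecutive blocks $C_0,\dots,C_N$ of sizes $n_0,\dots,n_N$. For $j\in C_s$ it sets $w_j=\operatorname{sign}(\sum_{i\in R_s}X_{ij})$. The set $R_0$ contains all the rows. For $s\ge1$, $R_s$ consists of the $r_s$ rows with the smallest inner products over the earlier blocks, with ties broken by index. If $r_s\ge k$, all the rows vote.

The parameters in (Chayti, 2021) are built from

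$$f_0=1,\quad f_1=\tfrac1{200},\quad k_1=10^{-8}n,\qquad f_s=10^{-2^s},\quad k_s=f_s^3n\quad(s\ge2),$$

$$N=\lfloor\log_2(0.01\log_{10}n)\rfloor,\qquad A=\sum_{s=0}^Nf_s,\qquad L=1+\kappa\sqrt\pi/20.$$

Up to rounding, that paper takes $n_s=f_sn/A$. Its theorem is stated with $r_s=Lk_s$, while its proof uses $r_s=k_s/L^2$.

#### 2.3.1 Main results

**Theorem 2.3.**

*(a) With $n_s=f_sn/A$ and either choice of $r_s$, there is a $\kappa$ for which the failure probability of EMR at $k=c(\kappa)n$ stays bounded away from zero.*

*(b) Let $D=\max(1,L/30)$. For $s\ge1$ take $r_s=\lceil k_s/L^2\rceil$ and $n_s=\lfloor f_sn/(AD)\rfloor$, and give the remaining columns to $C_0$. Then for all $\kappa\ge0$ and $0<c\le c(\kappa)$, EMR solves (1) at $k=cn$ with probability $1-O(n^{-2})$.*

Proof: see Appendix B.

For $\kappa\le300$ we have $D=1$, so in that range (b) uses the parameters of the original proof unchanged.

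### 2.4 Basic ideas of the proofs

We replace $\min_iS_i$ by a smooth lower bound $F(S)$ whose gradient is the vector $p$ of Algorithm 1. On a new column $x$, the potential gains $|\langle p,x\rangle|$ and loses at most $\|p\|_2/M$.

The expected gain is at least $\|p\|_2/\sqrt3$, so the loss is only a fraction $O(1/M)$ of it, however uneven the votes are. The expected gain is also at least $\mu_k$. Over $n$ columns, $F$ therefore rises by at least $(1-O(1/M))\,n\mu_k=(M-O(1))\sqrt n$ on average, from a starting value of $-O(\sqrt n)$. An exponential moment turns this into a tail bound. Since $F$ controls all the rows at once, no union bound is needed.

For EMR, we instead count the unlucky rows in each block by a Chernoff bound on their joint sum.

## 3 Conclusion

One weighted vote per column brings the worst row within $5\sqrt n$ of what the majority rule gives the average row. This proves (2), and places the capacity between $2/(\pi(\kappa+5)^2)$ and $2/(\pi\kappa^2)$. At $\kappa=0$ the lower bound is $0.025\ldots$, about five times that of Kim and Roche. We chose the constant $5$ to keep the proof short, and it does not compete with the best constants in Section 1.2.

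## A Proofs related to the weighted majority rule

### A.1 Proof of Theorem 2.1

**Step 1: the gain of a vote.** Let $p$ be a probability vector and let $x$ be uniform in $\{\pm1\}^k$. Put $Y=|\langle p,x\rangle|\in[0,1]$ and $m=EY$. Then

$$m\ge\mu_k\qquad\text{and}\qquad\|p\|_2\le\sqrt3\,m. \tag{4}$$

For the first inequality, take expectations in $Y\ge\langle p,x\rangle\operatorname{sign}(\sum_ix_i)$ and use (3). The second is Khintchine's inequality. It follows from $EY^2=\|p\|_2^2$, $EY^4\le3\|p\|_2^4$ and Hölder's inequality $(EY^2)^3\le(EY)^2\,EY^4$.

**Step 2: the potential.** For $S\in\mathbb R^k$ define

$$F(S)=\max_{b<\min_iS_i}\Bigl(b-\sum_{i=1}^k\frac{\eta^2}{S_i-b}\Bigr).$$

The derivative in $b$ is $1-\sum_i\eta^2/(S_i-b)^2$, which decreases strictly from $1$ to $-\infty$. So the number $b$ in Algorithm 1 exists, is unique, and is the maximizer. For $S=0$ it equals $-\eta\sqrt k$. Thus

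$$F(S)\le\min_iS_i,\qquad F(0)=-2\eta\sqrt k. \tag{5}$$

Let $b$ and $p$ be those that Algorithm 1 computes from $S$. We claim that

$$F(S+y)-F(S)\ge\langle p,y\rangle-\frac{\|p\|_2}{M}\qquad\text{for all }y\in\{\pm1\}^k. \tag{6}$$

Put $d_i=S_i-b=(M+1)/\sqrt{p_i}$. Since $p_i\le1$, we have $d_i+y_i\ge M/\sqrt{p_i}>0$. The same $b$ is therefore allowed in the maximum defining $F(S+y)$. Using $\eta^2=p_id_i^2$ and $y_i^2=1$,

$$F(S+y)-F(S)\ge\sum_i\Bigl(\frac{\eta^2}{d_i}-\frac{\eta^2}{d_i+y_i}\Bigr)=\sum_i\Bigl(p_iy_i-\frac{p_i}{d_i+y_i}\Bigr)\ge\langle p,y\rangle-\frac1M\sum_ip_i^{3/2}.$$

By Cauchy–Schwarz, $\sum_ip_i^{3/2}\le\|p\|_2\,(\sum_ip_i)^{1/2}=\|p\|_2$. This proves (6).

**Step 3: an exponential moment.** Condition on the first $j-1$ columns. This fixes $S$ and $p$, while the $j$-th column $x$ remains uniform. The algorithm adds $y=w_jx$ to $S$, and $\langle p,y\rangle=Y$. By (6) and (4), the change $\Delta$ in $F$ satisfies $\Delta\ge Y-\sqrt3\,m/M$.

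Use $e^{-u}\le1-u+u^2/2$ for $u\ge0$, then $Y^2\le Y$, and finally $\sqrt3+\frac12<\frac94<M$ and $m\ge\mu_k$:

$$Ee^{-\Delta/M}\le e^{\sqrt3\,m/M^2}\Bigl(1-\frac mM+\frac m{2M^2}\Bigr)\le\exp\Bigl(-\frac{m\,(M-\frac94)}{M^2}\Bigr)\le\exp\Bigl(-\frac{\mu_k(M-\frac94)}{M^2}\Bigr).$$

The last bound is deterministic, so it can be multiplied over the $n$ columns. The final value of $S$ is $Xw$, and $n\mu_k=M\sqrt n$. With (5) we obtain

$$Ee^{-F(Xw)/M}\le\exp\Bigl(\frac{2\eta\sqrt k-(M-\frac94)\sqrt n}{M}\Bigr).$$

By (5) and Markov's inequality,

$$\Pr\Bigl(\min_i\langle w,X_i\rangle<(M-5)\sqrt n\Bigr)\le\Pr\bigl(F(Xw)<(M-5)\sqrt n\bigr)\le\exp\Bigl(\frac{2\eta}M\sqrt k-\frac{11}4\cdot\frac{\sqrt n}M\Bigr).$$

Since $M\ge5$, we have $2\eta/M\le\frac{12}5$. By (3), $\sqrt n/M=1/\mu_k\ge\sqrt k$. The exponent is therefore at most $(\frac{12}5-\frac{11}4)\sqrt k<-\sqrt k/3$. ∎

### A.2 Running time

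The largest $p_i$ lies in $[1/k,1]$, so $\min_iS_i-b\in[\eta,\eta\sqrt k]$. On this interval each $\eta^2/(S_i-b)^2$ is a $1$-Lipschitz function of $b$. Hence $O(\log n)$ bisection steps, each costing $O(k)$ operations, give $p$ with $\ell_1$ error at most $1/n$.

A vote with these approximate values still satisfies $w_j\langle p,x\rangle\ge Y-2/n$. Step 3 then goes through with its final bound multiplied by $e^{2/M}<2$, so exact root finding is not needed.

## B Proofs related to the enhanced majority rule

Fix $j\in C_s$ and condition on the earlier columns. By (3), the sign $w_jX_{ij}$ has mean $\mu_{|R_s|}$ if $i\in R_s$, and it has mean $0$ otherwise. Let $Z_{ij}$ be $w_jX_{ij}$ minus this conditional mean.

### B.1 Proof of Theorem 2.3(a)

Here $k=c(\kappa)n=n/(200L^2)$, so $\mu_k\sqrt n\to\kappa+20/\sqrt\pi$. Suppose that all rows vote in blocks $0,\dots,\sigma$, and that the fraction of columns in these blocks tends to $\beta$.

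In $\langle w,X_i\rangle$, replace by fresh uniform signs the terms from those blocks $s>\sigma$ in which row $i$ votes. Call the result $S_i'$. Each of its terms is a sign with a deterministic conditional mean, namely $\mu_k$ up to block $\sigma$ and $0$ afterwards. The terms are therefore independent, and the central limit theorem applies to $S_i'$.

At most $\sum_{s>\sigma}r_s$ rows have $S_i'\ne\langle w,X_i\rangle$. The failure probability is at least the expected fraction of violated rows. With $\Phi$ the standard normal distribution function, this gives

$$\Pr(\text{EMR fails})\ge\Phi\bigl(\kappa-\beta(\kappa+20/\sqrt\pi)\bigr)-\sum_{s>\sigma}\frac{r_s}k-o(1).$$

- For $r_s=k_s/L^2$, take $\sigma=0$ and any $\kappa\ge2300$. Then $\beta<1/1.005$, so the first term is at least $1/2$. The sum is below $3\cdot10^{-6}$.
- For $r_s=Lk_s$, choose $\kappa$ so that $L=2\cdot10^{15}$. Then $r_s/k\sim1.6\cdot10^{48}\,k_s/n$, so we may take $\sigma=4$. The first term exceeds $\Phi(-12)>10^{-33}$, and the sum is below $10^{-47}$. ∎

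### B.2 Proof of Theorem 2.3(b)

**Lemma B.1.** *Let $J$ be a fixed interval of $\ell$ columns, $a\ge1$ an integer, and $0<t\le\ell/a$. The probability that at least $a$ rows satisfy $\sum_{j\in J}Z_{ij}\le-2\sqrt{\ell t}$ is at most $(e^{1-t}k/a)^a$.*

Proof: Fix a set $I$ of $a$ rows and put $\lambda=\sqrt{t/\ell}$, so that $a\lambda^2\le1$. Condition on the columns before $j$ and let $U=\sum_{i\in I}X_{ij}$.

Bounded nondecreasing functions of independent variables are nonnegatively correlated (Harris, 1960). Both $w_j$ and $\sinh(\lambda U)-\lambda U$ are nondecreasing functions of column $j$, and the second has mean zero. Hence

$$Ee^{-\lambda w_jU}=(\cosh\lambda)^a-E[w_j\sinh(\lambda U)]\le1+a\lambda^2-\lambda E[w_jU]\le e^{a\lambda^2-\lambda E[w_jU]}.$$

Multiplying over $j\in J$ gives $E\exp(-\lambda\sum_{i\in I,\,j\in J}Z_{ij})\le e^{at}$. By Markov's inequality, all rows of $I$ satisfy the stated inequality with probability at most $e^{-at}$. There are at most $(ek/a)^a$ sets $I$. ∎

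Let $n$ be large, and note that $n^{-0.01}\le f_N\le n^{-0.005}$. Put

$$a_s=\lceil k_{s+1}/(2L^2)\rceil,\quad t_s=16\cdot2^s\quad(s<N),\qquad a_N=1,\quad t_N=3\ln n.$$

Since $n_s\ge f_sn/(2L)$, we have $a_st_s\le n_s$ for all $s$. Apply the lemma with $(a_s,t_s)$ to both $C_s$ and $C_0\cup\dots\cup C_s$.

For $s<N$ we have $k/a_s\le10^{6\cdot2^s}\le e^{t_s-2}$. The probability in the lemma is then at most $e^{-a_s}$, where $a_s\ge n^{0.97}/(2L^2)$. For $s=N$ it is $O(n^{-2})$. So with probability $1-O(n^{-2})$, for every $s$, all but at most $2(a_s-1)$ rows satisfy

$$\sum_{j\in C_s}Z_{ij}>-2\sqrt{n_st_s}\qquad\text{and}\qquad\sum_{j\in C_0\cup\dots\cup C_s}Z_{ij}>-2\sqrt{nt_s}. \tag{7}$$

We also need three numerical facts.

1. We have $\mu_kn_0\ge(\kappa+9)\sqrt n$. Indeed, $n_0\ge(1-0.0051/D)n$ and $\lim\mu_k\sqrt n\ge20L/\sqrt\pi=\kappa+20/\sqrt\pi$. As $L/D\le30$, this gives $\liminf\mu_kn_0/\sqrt n>\kappa+9.5$.
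2. The thresholds $T_s=(\kappa+9)\sqrt n-\sum_{u\le s}2\sqrt{n_ut_u}$ satisfy $T_N\ge\kappa\sqrt n$. Indeed, the sum is at most $(8+0.8+0.16+0.01+o(1))\sqrt n$.
3. For $s\ge1$ we have $\mu_{|R_s|}n_s\ge2\sqrt{nt_s}$. Indeed, (4) with uniform $p$ gives $\mu_r\ge1/\sqrt{3r}$. As $D\le L$, the left side is at least $f_sn/(2\sqrt{k_s})$. This equals $25\sqrt n$ for $s=1$ and $\frac12f_s^{-1/2}\sqrt n$ for $s\ge2$, which suffices in each case.

We now show by induction on $s$ that every row satisfying (7) has inner product at least $T_s$ after block $s$. For $s=0$ this follows from fact 1.

Let $s\ge1$. By induction, at most $2(a_{s-1}-1)\le r_s$ rows enter block $s$ below $T_{s-1}$, so all of them belong to $R_s$. Take a row satisfying (7).

- If it is not in $R_s$, it enters the block at or above $T_{s-1}$ and loses less than $2\sqrt{n_st_s}$. It therefore ends above $T_s$.
- If it is in $R_s$, then, since all conditional means are nonnegative, it ends above $\mu_kn_0+\mu_{|R_s|}n_s-2\sqrt{nt_s}$. By facts 1 and 3, this is at least $T_s$.

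At $s=N$ every row satisfies (7), because $a_N=1$. Fact 2 now gives (1). ∎
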